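# Removing the Simulation Step of SIMEX for Discontinuous Index Losses, and the Bias of Cube-Root Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simulation step of SIMEX averages the minimizers of many noisy target functions. Ayub and Song (2021) proposed to minimize the averaged target function once. We prove that the two operations agree to order $o(n^{-1/2})$, even when the individual minimizers converge more slowly than $n^{-1/2}$. The dimension and the positive level of added noise are fixed, and the population minimizer is nondegenerate. The loss may be rough in one linear index that the noise perturbs, subject to moment and entropy conditions. If $r_n$ is the usual entropy bound on the error of one fit, the mean distance between the two estimators is $O(r_n^2)$. For maximum score, threshold and mode regression this is $O(n^{-2/3})$, so averaging these cube-root estimators gives a root-$n$ normal limit about the population minimizer. A smooth curved classification boundary costs at most a logarithmic factor. Examples show that the order $n^{-2/3}$ is attained, and that the equivalence can fail without the entropy condition. The same argument bounds the bias of the ordinary maximum score, threshold and mode estimators by $O(n^{-2/3})$ in any fixed dimension, when one covariate has a smooth positive conditional density.

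*Keywords:* Measurement error; Simulation extrapolation; Cube-root asymptotics; Bias; Divide and conquer

*MSC:* primary 62F12; secondary 62G20

## 1. Introduction

Simulation extrapolation (SIMEX), due to Cook and Stefanski (1994), is attractive because it can be wrapped around any fitting routine. Suppose that $\theta\in\Theta\subset\mathbb R^q$ would be estimated by minimizing $\sum_i\ell(Y_i,X_i;\theta)$. Instead of $X\in\mathbb R^p$ we see $Z=X+U$, where $U\sim N(0,\Sigma_u)$ and $\Sigma_u$ is known. The pairs $(Y_i,Z_i)$, $i=1,\dots,n$, are i.i.d.

For $\lambda>0$, draw independent $V_i\sim N(0,\Sigma_u)$ and put $Z_i(\lambda)=Z_i+\sqrt\lambda V_i$. One replicate of the fit is
$$
\tilde\theta_n(\lambda)\in\arg\min_{\theta\in\Theta}M_n(\theta),\qquad M_n(\theta)=\sum_{i=1}^n\ell(Y_i,Z_i(\lambda);\theta).
$$
SIMEX takes the average $\bar\theta_{n,B}(\lambda)$ of $B$ replicates, repeats this on a grid of $\lambda$ values, and extrapolates to $\lambda=-1$. Write $E^*$ for expectation given the observed data. As $B\to\infty$, the average tends to
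$$
\bar\theta_n(\lambda)=E^*\tilde\theta_n(\lambda).
$$

Ayub and Song (2021) reverse the order of expectation and minimization. Their extrapolation (EX) method uses
$$
\hat\theta_n(\lambda)\in\arg\min_{\theta\in\Theta}L_n(\theta;\lambda),\qquad L_n(\theta;\lambda)=n^{-1}E^*M_n(\theta).
$$
They present it as a faster form of SIMEX and derive its limit distribution for smooth least squares. This raises a basic question: is $\bar\theta_n(\lambda)-\hat\theta_n(\lambda)$ negligible relative to the sampling error $n^{-1/2}$?

For smooth estimating equations a positive answer is implicit in Carroll et al. (1996). Each replicate is asymptotically linear, and one averages its influence function. Song, Ayub and Shi (2021) make a related comparison for nonparametric regression.

That reasoning breaks down when the loss has a jump. One replicate then typically has error of order $n^{-1/3}$ and no influence function (Kim and Pollard, 1990), whereas $L_n$ is smooth. To obtain equivalence, one must show that the conditional bias of a cube-root estimator is $o(n^{-1/2})$.

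Such biases have been studied in the divide-and-conquer literature. For multivariate cube-root M-estimators, the best general bound known to us is that of Shi, Lu and Song (2018). It is of order $n^{-5/12}$ up to logarithms, which is too large for the present purpose. Finer results exist for one-dimensional monotone problems (Banerjee, Durot and Sen, 2019; Han and Kato, 2022). Faster rates can also be obtained by changing the loss (Horowitz, 1992; Liu et al., 2026), but those results do not describe the average of the original estimator.

We show that the gap between SIMEX and EX is at most of the order of the *square* of the usual error bound for one replicate. The proof rests on an exact identity and uses no Gaussian approximation of the empirical process. A shear of the covariates can be undone by a change of parameter, so it leaves the minimum of the target function unchanged. We differentiate this invariance against the density of the added noise. The result bounds the expected gradient of $L_n$ at a replicate by the amount of overfitting. Integration by parts (Stein, 1981) and the link between overfitting and replacing one observation (Bousquet and Elisseeff, 2002) are known ingredients. Their combination with invariance is, to our knowledge, new.

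Section 2 gives examples. Section 3 states the identity and the equivalence theorems. Section 4 treats sharpness and the bias of estimators computed from error-free data. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

## 2. Motivating Examples

We allow $\Sigma_u$ to be singular, so that an intercept and error-free covariates can be coordinates of $Z$. Write $z=(z_1,z_{-1})$, and let $\Phi$ be the standard normal distribution function.

**Example 1 (Regular Losses).** Smooth nonlinear least squares has a loss that is locally Lipschitz in $\theta$. So do Poisson, logistic, relative error, quantile and expectile regression. These are the examples of Ayub and Song (2021) whose target functions are sums over single observations.

**Example 2 (Maximum Score).** For $Y\in\{0,1\}$, the estimator of Manski (1975) uses
$$
\ell(y,z;\theta)=(1-2y)\,I(\beta^Tz>0),\qquad \beta=(1,\theta^T)^T.
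$$
The EX target function is
$$
L_n(\theta;\lambda)=\frac1n\sum_{i=1}^n(1-2Y_i)\,\Phi\!\left(\frac{\beta^TZ_i}{\sqrt{\lambda\beta^T\Sigma_u\beta}}\right).
$$
SIMEX solves $B$ combinatorial problems, while EX solves one smooth problem.

As a special case, consider the cut-point rule $I(z>\theta)$. Let $P(Y=y)=\pi_y$ and $X\mid Y=y\sim N(\mu_y,\sigma_x^2)$, with $\mu_1>\mu_0$. The population minimizer is
$$
\theta(\lambda)=\frac{\mu_0+\mu_1}{2}+\frac{\sigma_x^2+(1+\lambda)\sigma_u^2}{\mu_1-\mu_0}\log\frac{\pi_0}{\pi_1},
$$
so linear extrapolation is exact. By Theorem 4 below, SIMEX with positive grid points and enough replicates estimates the true cut point at rate $n^{-1/2}$. The routine that it calls converges at rate $n^{-1/3}$ even on error-free data.

**Example 3 (Threshold Regression).** Let $m(x;\theta)=m_0(x;\theta)+m_1(x;\theta)I(x_1>\theta_1)$, with $m_0$ and $m_1$ smooth. The least squares loss is
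$$
(y-m_0)^2+\{(y-m_0-m_1)^2-(y-m_0)^2\}\,I(z_1-\theta_1>0).
$$
Measurement error smooths the jump in the regression of $Y$ on $Z(\lambda)$. Each replicate therefore fits a split to a smooth curve, which is a cube-root problem (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007).

**Example 4 (Mode Regression).** The estimator of Lee (1989) uses $\ell(y,z;\theta)=I(|y-\theta^Tz|>w)$ for a fixed window $w$. This loss has two jumps as a function of $\theta^Tz$.

## 3. Equivalence of SIMEX and EX in Parametric Regression

All four examples have the form
$$
\ell(y,z;\theta)=\rho\big(y,\beta(\theta)^Tz;\,z,\theta\big),\qquad \beta(\theta)=b+A\theta, \tag{3.1}
$$
where $b\in\mathbb R^p$ and the $p\times q$ matrix $A$ are fixed. The function $\rho(y,t;z,\theta)$ is smooth in $(z,\theta)$ but may be rough in the index $t$. A smooth loss corresponds to $A=0$.

Dots denote derivatives in $\theta$. Throughout, $\tilde\theta_n(\lambda)$ and $\hat\theta_n(\lambda)$ are assumed to exist, and ties are broken by any fixed measurable rule.

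We begin with the identity in its simplest form. Choose $e$ with $e^T\Sigma_ue=1$, and define
$$
\xi_i=e^TV_i,\qquad d=\sqrt\lambda\,\Sigma_ue,\qquad \kappa(\theta)=d^T\beta(\theta),\qquad g_i=A^T\{\xi_iZ_i(\lambda)-d\}.
$$
The function $L_n$ is differentiable wherever $\kappa\ne0$. Put $\Psi_n(\theta)=\kappa(\theta)\dot L_n(\theta;\lambda)$, with the value zero where $\kappa=0$.

Let $\tilde\theta_n^{(i)}$ be the replicate obtained after redrawing $V_i$ alone, and set
$$
R_i=M_n(\tilde\theta_n^{(i)})-M_n(\tilde\theta_n)\ge0,\qquad 
\Gamma_n=E^*\{L_n(\tilde\theta_n;\lambda)-n^{-1}M_n(\tilde\theta_n)\}.
$$
Thus $\Gamma_n$ measures how much a replicate overfits the added noise.

**Theorem 1.** *Let $\Theta=\mathbb R^q$ and $\ell(y,z;\theta)=\rho(y,\beta(\theta)^Tz)$, where $\rho$ is any Borel function with values in $[0,1]$. For every data set and every $\lambda>0$,*
$$
E^*\Psi_n(\tilde\theta_n)=\frac1n\sum_{i=1}^nE^*(g_iR_i),\qquad \frac1n\sum_{i=1}^nE^*R_i=\Gamma_n. \tag{3.2}
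$$
*Consequently, for $u\in\mathbb R^q$, $a=Au$ and an absolute constant $C$,*
$$
|u^TE^*\Psi_n(\tilde\theta_n)|\le C\Big\{\max_i|a^TZ_i|+(\lambda a^T\Sigma_ua)^{1/2}\Big\}\,\Gamma_n\{1+\log(1/\Gamma_n)\}.
$$

The EX estimator solves $\Psi_n=0$. Theorem 1 says that the replicates solve the same equation on average, up to an error governed by overfitting. The constant does not depend on the dimension or on the loss.

For the large sample results, fix $p$, $q$ and $\lambda>0$, and let $L(\theta;\lambda)=EL_n(\theta;\lambda)$. We use the following conditions.

**(C1).** $\Theta$ is compact. For each $\theta\in\Theta$, the function $\ell(Y,Z(\lambda);\cdot)$ is continuous at $\theta$ with probability one.

**(C2).** $\rho$ is Borel, and three times continuously differentiable in $(z,\theta)$ for fixed $(y,t)$. At $t=\beta(\theta)^Tz$, the function $\rho$ and these derivatives are bounded in absolute value by some $H(y,z)\ge1$. The envelope $H$ has three continuous $z$-derivatives, each bounded by $CH$. Both $H(Y,Z)$ and $|Z|$ have finite moments of all orders.

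**(C3).** (a) $L(\cdot;\lambda)$ has a unique minimizer $\theta(\lambda)$, which is interior to $\Theta$, and $\Sigma_1(\lambda)=\ddot L(\theta(\lambda);\lambda)$ is positive definite. (b) $\beta(\theta(\lambda))^T\Sigma_u\beta(\theta(\lambda))>0$.

**(C4).** Let $\boldsymbol\rho_\theta$ be the vector $(\rho,\partial_z\rho,\partial_\theta\rho)$ evaluated at $(Y,\beta(\theta)^TZ(\lambda);Z(\lambda),\theta)$, and let $N=1+|Z|+|V|$. With $\theta$ and $\theta'$ restricted to some ball about $\theta(\lambda)$,
$$
\sup_\theta E\Big[N^6\sup_{|\theta'-\theta|\le\delta}|\boldsymbol\rho_{\theta'}-\boldsymbol\rho_\theta|^2\Big]\le\omega^2(\delta),\qquad\delta>0.
$$
Here $\omega$ is positive and nondecreasing, $\omega(\delta)/\delta^\gamma$ is nonincreasing for some $\gamma<1$, and
$$
J(\delta)=\sum_{j\ge0}\frac{\omega(2^{-j}\delta)}{\sqrt{j+1}}<\infty.
$$

Condition (C3)(b) says that the added noise moves the index. Together with (C2), it guarantees that the Hessian in (C3)(a) exists. Condition (C4) is a finite bracketing integral. It allows moduli as weak as $\{\log(1/\delta)\}^{-1/2-\eta}$ near zero, for any $\eta>0$.

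Define $r_n$ by the usual rate equation
$$
\sqrt n\,r_n^2=J(r_n).
$$
Then $r_n\to0$ and $J(r_n)\to0$, so that $r_n^2=o(n^{-1/2})$. Two cases cover the examples.

* **Jump losses.** Here $\rho$ is a finite sum $\sum_k\alpha_k(y,z,\theta)\varphi_k(y,t)$. The $\alpha_k$ obey the bounds in (C2), and the $\varphi_k(y,\cdot)$ have uniformly bounded supremum norm and total variation. Lemma 4 shows that (C4) holds with $\omega(\delta)=C\sqrt\delta$, so $r_n\asymp n^{-1/3}$.
* **Lipschitz losses.** Here $\boldsymbol\rho_\theta$ is Lipschitz in $\theta$, with a random constant having all moments. In this case we set $J(\delta)=\delta$ and $r_n=n^{-1/2}$.

**Theorem 2.** *For a loss of the form (3.1) satisfying (C1)–(C4), we have $E|\tilde\theta_n(\lambda)-\theta(\lambda)|^2\le Cr_n^2$ and*
$$
E\big|\bar\theta_n(\lambda)-\hat\theta_n(\lambda)\big|\le Cr_n^2=o(n^{-1/2}).
$$
*The bound is $O(n^{-2/3})$ for jump losses and $O(n^{-1})$ for Lipschitz losses.*

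A discontinuity that is nonlinear in $\theta$ generally has no exact invariance. A second argument handles this case for classification losses.

**Theorem 3.** *Let $\ell(y,z;\theta)=\alpha(y)I\{z_1>\mu(z_{-1};\theta)\}$ with $|\alpha|\le1$. Assume (C1), (C3)(a) and the following:*

1. *The first coordinate vector lies in the range of $\Sigma_u$.*
2. *The function $\mu(Z_{-1}(\lambda);\cdot)$ has three continuous derivatives, bounded on $\Theta$ by a random variable with all moments.*
3. *The matrix $E\{\alpha^2(Y)\dot\mu\dot\mu^T\}$ is nonsingular at $\theta(\lambda)$.*

*Then $E|\tilde\theta_n(\lambda)-\theta(\lambda)|^2\le Cn^{-2/3}$ and*
$$
E\big|\bar\theta_n(\lambda)-\hat\theta_n(\lambda)\big|\le Cn^{-2/3}\log n.
$$

In the setting of Theorem 3, put $r_n=n^{-1/3}$. Now take a fixed grid $\Lambda=(\lambda_1,\dots,\lambda_K)$ of positive values, and stack the estimators over the grid. Define
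$$
Q(Y,Z;\theta,\lambda)=E^*\ell(Y,Z(\lambda);\theta),\qquad \dot Q_j=\dot Q(Y,Z;\theta(\lambda_j),\lambda_j),
$$
$$
\Omega_0=[E\dot Q_j\dot Q_k^T]_{j,k\le K},\qquad \Omega_1=\operatorname{Diag}\{\Sigma_1(\lambda_1),\dots,\Sigma_1(\lambda_K)\}.
$$

**Theorem 4.** *Suppose that the conditions of Theorem 2 or Theorem 3 hold at each grid point with the same $r_n$, and that $B/(nr_n^2)\to\infty$. Then $\bar\theta_{n,B}(\Lambda)-\hat\theta_n(\Lambda)=o_p(n^{-1/2})$ and*
$$
\sqrt n\{\bar\theta_{n,B}(\Lambda)-\theta(\Lambda)\}\Longrightarrow N(0,\Omega_1^{-1}\Omega_0\Omega_1^{-1}).
$$
*For any extrapolation rule $\mathcal G$ that is differentiable at $\theta(\Lambda)$, the final SIMEX and EX estimators differ by $o_p(n^{-1/2})$. Both are root-$n$ asymptotically normal about $\mathcal G(\theta(\Lambda))$.*

*Moreover, suppose that at some grid point $nr_n^2\to\infty$ and $\liminf P\{|\tilde\theta_n-\theta(\lambda)|>cr_n\}>0$ for some $c>0$. Then, for every sequence $B$, the Monte Carlo error at that point satisfies $E|\bar\theta_{n,B}-\bar\theta_n|^2\asymp r_n^2/B$.*

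For a cube-root estimator, the mean squared Monte Carlo error is therefore $o(n^{-1})$ exactly when $B/n^{1/3}\to\infty$. EX gives the same first-order result with one minimization per grid point.

## 4. Sharpness and an Application

### 4.1 Sharpness

Consider a location loss $\rho(z-\theta)$, with a normal design scaled so that $Z(\lambda)\sim N(0,1)$. The next theorem bounds the gap from below by the mean squared error of one replicate, whatever the rough part of the loss may be.

**Theorem 5.** *Let $\rho_1$ be bounded, lower semicontinuous, continuous almost everywhere, and supported in $[-3,-2]$. There are a smooth function $\rho_0$ and an interval $\Theta$ such that $\rho=\rho_0+\rho_1$ satisfies (C1)–(C3) with $\theta(\lambda)=0$, and*
$$
E\{\bar\theta_n(\lambda)-\hat\theta_n(\lambda)\}\ge\tfrac12E\tilde\theta_n^2(\lambda)-C/n. \tag{4.1}
$$
*The following hold for this construction.*

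*(a) For each $\gamma\in(0,1)$, there is a $\rho_1$ for which (C4) holds with $\omega(\delta)=C\delta^\gamma$ and*
$$
E|\bar\theta_n(\lambda)-\hat\theta_n(\lambda)|\asymp r_n^2\asymp n^{-1/(2-\gamma)}.
$$
*For $\gamma=1/2$, one may take $\rho_1=-I_{[-3,-2]}$.*

*(b) There is a continuous $\rho_1$ for which $E\{\bar\theta_n(\lambda)-\hat\theta_n(\lambda)\}\ge(\log n)^{-2}$ for infinitely many $n$.*

Thus every exponent between $1/2$ and $1$ occurs in Theorem 2, and (C4) cannot simply be dropped. In case (b), EX remains root-$n$ consistent for $\theta(\lambda)$, while the bias of the SIMEX average has no polynomial rate.

### 4.2 The Bias of Cube-Root Estimators

The proofs need only a smooth density in one direction, and that density need not come from added noise. Suppose now that $(Y_i,X_i)$ are observed. Let $T_n$ minimize $\sum_i\ell(Y_i,X_i;\theta)$, and let $\theta_0$ minimize the expectation.

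**(C5).** Given $(Y,X_{-1})$, the coordinate $X_1$ has a positive density $f$ with three continuous derivatives. The variables $f^{(j)}(X_1)/f(X_1)$, $j\le3$, have all moments.

In this setting, read (C1)–(C4) with $X$ in place of $Z$ and $Z(\lambda)$. Take $N=1+|X|+|f'/f|(X_1)$ and an envelope of the form $H(y,x)=H_0(y)(1+|x|^2)^k$. Replace (C3)(b) by the condition that the first coordinate of $\beta(\theta_0)$ is nonzero.

**Theorem 6.** *For a loss of the form (3.1) satisfying (C1)–(C5), we have $|ET_n-\theta_0|\le Cr_n^2$. For jump losses,*
$$
|ET_n-\theta_0|\le Cn^{-2/3}.
$$
*Under the assumptions of Theorem 3, with (C5) in place of its first numbered condition, the bound is $Cn^{-2/3}\log n$.*

*For a jump loss, the average $\bar T$ of $m$ independent copies of $T_n$ satisfies*
$$
E|\bar T-\theta_0|^2\le C(m^{-1}n^{-2/3}+n^{-4/3}).
$$
*If also $n^{1/3}(T_n-\theta_0)\Longrightarrow\mathcal T$, $m\to\infty$ and $m=o(n^{2/3})$, then $\sqrt m\,n^{1/3}(\bar T-\theta_0)\Longrightarrow N(0,\operatorname{Var}\mathcal T)$.*

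Up to logarithms, the result of Shi, Lu and Song (2018) allows $m=o(n^{1/6})$, and hence a rate no better than $(mn)^{-5/14}$ in the total sample size $mn$. Theorem 6 gives $(mn)^{-2/5}$ when $m\asymp n^{2/3}$. Their assumptions are more abstract and do not include (C5). Within our class the bias order $n^{-2/3}$ is sharp, as the proof of Theorem 5 shows.

## 5. Discussion

Under the stated conditions, the simulation step can be removed without first-order loss for discontinuous losses as well as smooth ones. The number of fits saved is larger in the discontinuous case, where a fixed number of replicates leaves a Monte Carlo error that dominates the sampling error.

The grid points must be positive. At $\lambda=0$ nothing is averaged, so including that point can put a cube-root error back into the extrapolated estimator.

Theorems 1–4 use the normality of the added noise but not that of $U$. They do not address the choice of extrapolant. The limit $\mathcal G(\theta(\Lambda))$ is the true parameter when the extrapolant is exact, and otherwise the two methods share the same extrapolation bias.

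Pairwise target functions, such as that of Walsh regression, are not covered. We also do not know whether the logarithm in Theorem 3 is necessary.

## 6. Appendix

### 6.1 Notation and Lemmas

We treat two settings together.

* In *Setting I*, $W_i=(Y_i,Z_i(\lambda))$ and $D_i=(Y_i,Z_i)$. The quantities $d$ and $\xi_i$ are as in Section 3, and $f$ is the standard normal density.
* In *Setting II*, used for Theorem 6, $W_i=(Y_i,X_i)$ and $D_i$ is constant. Here $d$ is the first coordinate vector, $\xi_i=X_{i1}$, and $f$ is as in (C5).

In both settings the covariate is $\zeta+d\xi$, where $\xi$ has density $f$ given $(D,Y,\zeta)$. Put
$$
g=A^T\{-(f'/f)(\xi)\,(\zeta+d\xi)-d\},
$$
which agrees with Section 3 in Setting I.

The symbol $E^*$ means conditioning on $D_1,\dots,D_n$. A bar over a function means $E(\cdot\mid D)$ at fixed $\theta$. We write $\ell_\theta(w)$ for the loss, $\theta_*$ for the population minimizer, $\tilde\theta_n$ for the minimizer of $M_n$, and $\mathbb P_n$ for the empirical measure. Suprema and approximate minimizers are taken to be universally measurable (Bertsekas and Shreve, 1978, Chapter 7).

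Fix a unit vector $u\in\mathbb R^q$ and let $a=Au$. For small $s$, define
$$
\tau_s(y,z)=(y,\,z+s(a^Tz)d),\qquad \sigma_s\theta=\theta-\frac{s\,\kappa(\theta)}{1+s\,a^Td}\,u.
$$
Then $\sigma_s^{-1}\theta=\theta+s\kappa(\theta)u$. Applying $\tau_s$ and $\sigma_s$ together leaves the index $\beta(\theta)^Tz$ unchanged. Hence (C2) gives
$$
\ell_{\sigma_s\theta}(\tau_sw)=\ell_\theta(w)+s\,k_\theta(w)+O(s^2),\qquad
k_\theta=(a^Tz)\,d^T\partial_z\rho-\kappa(\theta)\,u^T\partial_\theta\rho. \tag{6.1}
$$
The constant in the remainder is a function of $w$ that is $E^*$-integrable and does not depend on $\theta$.

**Lemma 1.** *Assume (C2), and let $\mathbb B$ be a closed ball in the interior of $\Theta$ on which $\kappa\ne0$.*

*(a) The function $\bar\ell_\theta$ has three continuous derivatives on $\mathbb B$, bounded by a function of $D$ with all moments. The function $\bar k_\theta$ is continuous.*

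*(b) We have $E^*g_i=0$. If $|F(w_1,\dots,w_n)|\le C\sum_iH(w_i)$, then*
$$
\frac{d}{ds}E^*F(\tau_sW_1,\dots,\tau_sW_n)\Big|_{s=0}=E^*\Big[F\sum_iu^Tg_i\Big].
$$

*(c) For $\theta\in\mathbb B$, we have $E\{u^Tg\,\ell_\theta(W)\mid D\}=\kappa(\theta)u^T\dot{\bar\ell}_\theta+\bar k_\theta$.*

*Proof.* Change the variable of integration from $\xi$ to the index $t$, so that $\xi=\xi_\theta=\{t-\beta(\theta)^T\zeta\}/\kappa(\theta)$. Then
$$
\bar\ell_\theta=E\Big[\int\rho(Y,t;\zeta+d\xi_\theta,\theta)\,f(\xi_\theta)\,\frac{dt}{|\kappa(\theta)|}\;\Big|\;D\Big].
$$
The rough argument no longer involves $\theta$. With $z=\zeta+d\xi_\theta$, we have $\dot\xi_\theta=-A^Tz/\kappa(\theta)$. The first three derivatives of the integrand are therefore bounded by
$$
C(1+|z|)^3H(Y,z)\sum_{j\le3}|f^{(j)}(\xi_\theta)|.
$$

These majorants depend continuously on $\theta$ in $L^1$. In Setting I this follows from normal tails and the bound $H(y,z')\le\exp(C|z-z'|)H(y,z)$. In Setting II it follows because linear changes of variable act continuously on polynomially weighted $L^1$ spaces. We may thus differentiate under the integral. The same substitution applies to $\bar k_\theta$, which proves (a).

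For (b), let $f_s$ be the conditional density of the $\xi$-coordinate of $\tau_sW$. Direct differentiation shows that $\partial_sf_s$ is the push-forward under $\tau_s$ of $(1+sa^Td)^{-1}(u^Tg)f$. The continuity just used gives $f_s=f+s(u^Tg)f+o(s)$ in $L^1$ with weight $H$. Taking the product over $i$ proves the formula, and $F=1$ gives $E^*g_i=0$.

For (c), apply (6.1) at $\theta'=\theta+s\kappa(\theta)u$ to obtain
$$
\ell_\theta(\tau_sw)=\ell_{\theta'}(w)+sk_{\theta'}(w)+O(s^2).
$$
Take conditional expectations and differentiate, using (a) and (b). $\Box$

In Setting I under (C3)(b), choose $e$ proportional to $\beta(\theta_*)$, so that $\kappa(\theta_*)\ne0$. Let $\mathbb B_1\subset\mathbb B_2\subset\mathbb B$ be closed balls about $\theta_*$ with radii $\delta_0$, $2\delta_0$ and $3\delta_0$. Take $\delta_0$ so small that $\mathbb B$ is interior to $\Theta$, and that $\ddot L$ is positive definite and $\kappa\neq0$ on $\mathbb B$.

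Choose a smooth $\Pi$ with values in $[0,1]$, equal to $0$ on $\mathbb B_1$ and to $1$ outside $\mathbb B_2$. Define
$$
\ell^\Pi_\theta=\ell_\theta+3H\,\Pi(\theta),\qquad M_n^\Pi(\theta)=\sum_i\ell^\Pi_\theta(W_i),\qquad F_n=\inf_{\mathbb B}M_n^\Pi,\qquad L^\Pi(\theta)=E\ell^\Pi_\theta(W).
$$
For $0<\epsilon<1/n$, let $\vartheta=\tilde\theta_n$ when $\tilde\theta_n\in\mathbb B_1$. Otherwise let $\vartheta\in\mathbb B$ be a measurable $\epsilon$-minimizer of $M_n^\Pi$. In either case $M_n^\Pi(\vartheta)\le F_n+\epsilon$. Constants denoted by $C$ do not depend on $\epsilon$.

**Lemma 2.** *We always have $\vartheta\in\mathbb B_2$. The probability that $\tilde\theta_n$ or $\hat\theta_n$ lies outside $\mathbb B_1$ is $O(1/n)$.*

*Proof.* Outside $\mathbb B_2$ we have $\ell_\theta^\Pi\ge2H\ge\ell^\Pi_{\theta_*}+1$, which proves the first claim.

By (C1), (C3)(a) and dominated convergence, the closure of $\Theta\setminus\mathbb B_1$ is covered by finitely many sets $O_j$ with $E\inf_{\theta\in O_j}(\ell_\theta-\ell_{\theta_*})>0$. For $\tilde\theta_n$, apply Chebyshev's inequality to the sample means of these infima. For $\hat\theta_n$, apply it to their conditional expectations. $\Box$

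Call a family $\{h_\theta:\theta\in\mathbb B\}$ of functions of one observation *admissible* if
$$
\sup_\theta E\sup_{|\theta'-\theta|\le\delta}|h_{\theta'}-h_\theta|^2\le C\omega^2(\delta).
$$
In the Lipschitz case, require instead a Lipschitz constant with all moments. Put
$$
S_h(\delta)=\sup_{|\theta-\theta_*|\le\delta}|(\mathbb P_n-P)(h_\theta-h_{\theta_*})|.
$$

**Lemma 3.** *If $\ell^\Pi$ and $h$ are admissible, then $\|S_h(\delta)\|_2\le Cn^{-1/2}J(\delta)$, and*
$$
E|\vartheta-\theta_*|^2\le Cr_n^2,\qquad E|(\mathbb P_n-P)(h_\vartheta-h_{\theta_*})|\le Cr_n^2.
$$
*If $\omega(\delta)=C\sqrt\delta$, then $n^{1/3}|\tilde\theta_n-\theta_*|$ has a bounded moment of order $5/2$.*

*Proof.* For a class with envelope $G$ and for $m\ge2$, Theorems 2.14.2 and 2.14.5 of van der Vaart and Wellner (1996) give
$$
\big\|\sup\sqrt n\,|\mathbb P_n-P|\big\|_m\le C\int_0^{\|G\|_2}\sqrt{1+\log N_{[\,]}(t)}\,dt+Cn^{1/m-1/2}\|G\|_m,
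$$
where $N_{[\,]}$ is the $L^2$ bracketing number.

The class defining $S_h(\delta)$ has $\|G\|_2\le C\omega(\delta)$. It is covered by $(3\cdot2^j)^q$ brackets of size $C\omega(2^{-j}\delta)$. Summation by parts bounds the integral by $CJ(\delta)$, which proves the first claim. In particular,
$$
\|S_h(2^jr_n)\|_2\le C2^{\gamma j}r_n^2.
$$

Let $p_j$ be the probability that $2^{j-1}r_n<|\vartheta-\theta_*|\le2^jr_n$. On this event, quadratic growth of $L^\Pi$ gives
$$
c\,4^jr_n^2\le S_{\ell^\Pi}(2^jr_n)+\epsilon/n.
$$
Since $r_n^2\ge c/n$, it follows that $p_j\le C2^{(2\gamma-4)j}$. Both $\sum_j4^jp_j$ and $\sum_j2^{\gamma j}\sqrt{p_j}$ are thus bounded. This proves the two expectation bounds, the second by the Cauchy–Schwarz inequality.

In the Lipschitz case, taking $m=4$ gives $p_j\le C2^{-4j}$, and the same sums are bounded with $\gamma=1$. For the last claim, use $p_j\le C2^{-3j}$ and Lemma 2. $\Box$

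**Lemma 4.** *Under (C2) and (C3), a jump loss satisfies (C4) with $\omega(\delta)=C\sqrt\delta$.*

*Proof.* Let $\nu_y$ be the sum of the variation measures of the $\varphi_k(y,\cdot)$. Its mass is bounded. The squared oscillation in (C4) is at most
$$
CH^2\big[\delta^2+\nu_Y\{t:|t-\beta(\theta)^Tz|\le C\delta|z|\}\big],\qquad z=\zeta+d\xi.
$$
Condition on $(D,Y,\zeta)$ and fix $t$. On $j\le|\xi|<j+1$, the inequality in braces confines $\xi$ to an interval of length $C\delta(1+j+|\zeta|)$.

The random variable $\sup_\xi(1+|\xi|)^3N^6H^2f(\xi)$ has all moments. In Setting I this follows from normal tails. In Setting II, replace the weights by comparable smooth ones, bound the supremum by the integral of the absolute derivative, and use (C5). Summing over $j$ and integrating against $\nu_Y$ gives the bound $C\delta$. $\Box$

### 6.2 Proofs of the Theorems

*Proof of Theorem 1.* Let $(W_i',g_i')$ be a conditionally independent copy of $(W_i,g_i)$. A superscript $(i)$ means that $W_i$ has been replaced by $W_i'$.

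We first derive a formula that holds for any loss and any measurable estimator $\vartheta$. Put
$$
F=\inf M_n,\qquad R_i=M_n(\vartheta^{(i)})-F,\qquad \chi_i(\theta)=E^*\{u^Tg_i\,\ell_\theta(W_i)\}.
$$
Under $E^*$, the pair $(W_i,g_i)$ is independent of $(\vartheta^{(i)},(W_j)_{j\ne i})$. Also $E^*g_i=0$, and $\vartheta^{(i)}$ has the same law as $\vartheta$. Therefore
$$
E^*\{u^Tg_i\,M_n(\vartheta^{(i)})\}=E^*\chi_i(\vartheta).
$$
Summing over $i$ gives
$$
\sum_iE^*\chi_i(\vartheta)=E^*\Big[F\sum_iu^Tg_i\Big]+\sum_iE^*(u^Tg_iR_i). \tag{6.2}
$$

Now take $\vartheta=\tilde\theta_n$. The data are fixed, so Lemma 1 applies with $H=1$ and $k_\theta=0$. Since $\sigma_s$ is a bijection of $\mathbb R^q$, the infimum $F$ is unchanged when $\tau_s$ is applied to every observation. By Lemma 1(b), the first term on the right of (6.2) vanishes.

By Lemma 1(c), $\sum_i\chi_i=n\,u^T\Psi_n$. This also holds where $\kappa(\theta)=0$, because there $\ell_\theta\circ\tau_s=\ell_\theta$. We obtain the first identity in (3.2).

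Next,
$$
R_i=F^{(i)}-F+\ell_{\vartheta^{(i)}}(W_i)-\ell_{\vartheta^{(i)}}(W_i').
$$
Hence $0\le R_i\le2$ and $E^*R_i=E^*\{\bar\ell_\vartheta(D_i)-\ell_\vartheta(W_i)\}$. This proves the second identity.

Finally, let $m_u$ be the factor $\max_i|a^TZ_i|+(\lambda a^T\Sigma_ua)^{1/2}$. Normal tails give $E^*(|u^Tg_i|-m_ut)_+\le Cm_u\exp(-t/C)$. By (3.2),
$$
|u^TE^*\Psi_n(\tilde\theta_n)|\le m_u\{t\Gamma_n+2C\exp(-t/C)\}.
$$
Take $t=C\{1+\log(1/\Gamma_n)\}$. $\Box$

*Proof of Theorem 2.* The bound for one replicate follows from Lemmas 2 and 3. The loss $\ell^\Pi$ again has the form (3.1) and satisfies (C2) and (C4), with larger constants. We work with it on $\mathbb B$ and drop the superscript. The symbol $o_\epsilon(1)$ denotes a term that tends to zero as $\epsilon\to0$, for fixed $n$ and fixed data.

*Step 1: invariance.* Since $\vartheta\in\mathbb B_2$, we have $\sigma_s\vartheta\in\mathbb B$ for small $s$. By (6.1),
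$$
F_n(\tau_sW_1,\dots,\tau_sW_n)\le F_n+\epsilon+s\sum_ik_\vartheta(W_i)+O(s^2).
$$
Apply $E^*$ and Lemma 1(b), first with $s=\sqrt\epsilon$ and then with $s=-\sqrt\epsilon$. The two inequalities give
$$
E^*\Big[F_n\sum_iu^Tg_i\Big]=E^*\sum_ik_\vartheta(W_i)+o_\epsilon(1).
$$
Together with (6.2) and Lemma 1(c), this yields
$$
u^TE^*\Psi_n(\vartheta)=E^*\mathbb P_n(k_\vartheta-\bar k_\vartheta)+\frac1n\sum_iE^*(u^Tg_iR_i)+o_\epsilon(1). \tag{6.3}
$$

*Step 2: the right side of (6.3).* Suppose that $h$ is admissible and $E(h_\theta\mid D)=0$ for every $\theta$. Then $E^*\mathbb P_nh_{\theta_*}=0$, and Lemma 3 gives
$$
E|E^*\mathbb P_nh_\vartheta|\le Cr_n^2. \tag{6.4}
$$
By (C4) and Jensen's inequality, this applies to $h=k-\bar k$.

For the other term, put $v_i=1+|g_i|$ and $v_i'=1+|g_i'|$. Because $R_i\ge0$,
$$
|E^*(u^Tg_iR_i)|\le E^*(v_iv_i'R_i).
$$
Moreover,
$$
R_i\le\epsilon+F_n^{(i)}-F_n+\ell_{\vartheta^{(i)}}(W_i)-\ell_{\vartheta^{(i)}}(W_i').
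$$
Exchange $(W_i,g_i)$ with its copy. The weight $v_iv_i'$ is symmetric, so $F_n^{(i)}-F_n$ contributes zero. We obtain
$$
E^*(v_iv_i'R_i)\le E^*\big[v_iv_i'\{\ell_\vartheta(W_i')-\ell_\vartheta(W_i)\}\big]+o_\epsilon(1).
$$
The primed variables are conditionally independent of $\vartheta$ and of the unprimed ones. Integrating them out gives
$$
\frac1n\sum_i|E^*(u^Tg_iR_i)|\le E^*\mathbb P_nh_\vartheta+o_\epsilon(1),\qquad
h_\theta=v\,E(v\ell_\theta\mid D)-v\ell_\theta\,E(v\mid D).
$$

This family has conditional mean zero. If $O$ is the oscillation of $\ell_\theta$ on a ball, the oscillation of $h_\theta$ there has second moment at most
$$
4E\{E(v^2\mid D)\,v^2O^2\}\le CE(N^6O^2).
$$
So $h$ is admissible by (C4). In the Lipschitz case, admissibility follows from Hölder's inequality. Thus (6.4) applies again.

*Step 3: linearization.* Let $\Psi=E\Psi_n$ and $\Xi_n=\sup_{\mathbb B}\|\dot\Psi_n-\dot\Psi\|$. By Lemma 1(a) and the maximal inequality in Lemma 3, $E\Xi_n^2\le C/n$. Since $\Psi(\theta_*)=0$ and $\dot\Psi(\theta_*)=\kappa(\theta_*)\Sigma_1$, we have
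$$
\big|\Psi_n(\theta)-\kappa(\theta_*)\{\dot L_n(\theta_*)+\Sigma_1(\theta-\theta_*)\}\big|
\le C|\theta-\theta_*|^2+\Xi_n|\theta-\theta_*|. \tag{6.5}
$$

Put $\theta=\vartheta$, apply $E^*$, and use (6.3) for each coordinate vector $u$. By Lemma 2, $E|\vartheta-\tilde\theta_n|\le C/n$. It follows that
$$
|E^*\tilde\theta_n-\theta_*+\Sigma_1^{-1}\dot L_n(\theta_*)|\le\Upsilon_\epsilon+o_\epsilon(1),
$$
where $\Upsilon_\epsilon\ge0$ and $E\Upsilon_\epsilon\le Cr_n^2$. The left side does not depend on $\epsilon$. Fatou's lemma therefore gives
$$
E\big|E^*\tilde\theta_n-\theta_*+\Sigma_1^{-1}\dot L_n(\theta_*)\big|\le Cr_n^2. \tag{6.6}
$$

*Step 4: the EX estimator.* The penalty vanishes on $\mathbb B_1$, and there $|\Psi(\theta)|\ge c|\theta-\theta_*|$. If $\hat\theta_n\in\mathbb B_1$, then $\Psi_n(\hat\theta_n)=0$, and so
$$
|\hat\theta_n-\theta_*|\le C\{|\Psi_n(\theta_*)|+\Xi_n\}.
$$
The right side has second moment $O(1/n)$. From (6.5) and Lemma 2 we get
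$$
E\big|\hat\theta_n-\theta_*+\Sigma_1^{-1}\dot L_n(\theta_*)\big|\le C/n. \tag{6.7}
$$
This step does not use (C4). Combining (6.6) and (6.7) completes the proof. $\Box$

*Proof of Theorem 3.* Choose $d$ to be a positive multiple of the first coordinate vector. Then
$$
\ell_\theta(W_i)=\alpha_iI\{\xi_i>\mu_i(\theta)\},\qquad \alpha_i=\alpha(Y_i),\qquad \mu_i(\theta)=\frac{\mu(\zeta_{i,-1};\theta)-\zeta_{i1}}{d_1}.
$$
Let $E^\circ$ integrate over the $\xi_i$ only, and put $Q_i^\circ(\theta)=E^\circ\ell_\theta(W_i)$. The first three derivatives of $Q_i^\circ$ are bounded by i.i.d. variables $\mathcal K_i$ with all moments. In Setting II this uses $\sup|f^{(j)}|\le\int|f^{(j+1)}|$.

The loss is admissible with $\omega(\delta)=C\sqrt\delta$, so Lemmas 2 and 3 apply with $H=1$. For $\theta,\theta'$ near $\theta_*$,
$$
E(\ell_\theta-\ell_{\theta'})^2=E\big\{\alpha_1^2f(\mu_1(\theta_*))\,|\dot\mu_1(\theta_*)^T(\theta-\theta')|\big\}+o(|\theta-\theta'|)\asymp|\theta-\theta'|, \tag{6.8}
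$$
by the nonsingularity assumption.

*Step 1: near-minimizers are close together.* Let $C_0=2q+3$, and define
$$
\mathcal N=\{\theta\in\mathbb B:M_n^\Pi(\theta)\le F_n+C_0\},\qquad \Delta=\operatorname{diam}\mathcal N.
$$
We claim that
$$
E\Delta\le Cn^{-2/3}\log n. \tag{6.9}
$$

Choose a measurable $\vartheta'\in\mathcal N$ with $|\vartheta'-\vartheta|\ge\Delta/3$. Add $m\le n$ independent observations, and put
$$
R=M_{n+m}^\Pi(\vartheta)-F_{n+m}\ \ge\ \Big[\sum_{j=1}^m(\ell^\Pi_\vartheta-\ell^\Pi_{\vartheta'})(W_{n+j})-C_0\Big]_+.
$$
Averaging over subsamples of size $n$ shows that $EF_{n+m}/(n+m)\ge EF_n/n$. Hence Lemma 3 gives
$$
ER\le\epsilon+m\{EL^\Pi(\vartheta)-EF_n/n\}\le Cmn^{-2/3}.
$$

Fix $\delta_1\le\delta_0$. By the maximal inequality and Chebyshev's inequality, $\mathcal N$ lies within $\delta_1$ of $\theta_*$ except on an event of probability $O(1/n)$. Work outside that event.

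Suppose that $t<|\vartheta'-\vartheta|\le2t$, where $n^{-2/3}\le t\le1$, and take $m=\lceil C_1/t\rceil$. Given the first $n$ observations, the sum above has bounded i.i.d. terms. Its variance is at least $cC_1$ by (6.8), and its mean is at most $CC_1\delta_1$ in absolute value.

Choose $C_1$ large and then $\delta_1$ small. By the Berry–Esseen inequality, $R\ge1$ with conditional probability at least $1/4$. This range of $|\vartheta'-\vartheta|$ therefore has probability at most $4ER\le Cn^{-2/3}/t$. Summing over dyadic $t$ proves (6.9).

*Step 2: translate one loss at a time.* For $j=0,\dots,n$, let
$$
G_j=\inf_{\theta\in\mathbb B}\Big\{\sum_{i\le j}\ell_{\theta+su}(W_i)+\sum_{i>j}\ell_\theta(W_i)+3n\Pi(\theta)\Big\}.
$$
Then $G_0=F_n$. Evaluating the expression for $G_n$ at $\vartheta-su$ gives
$$
G_n-G_0\le\epsilon+Cn|s|\,I(\vartheta\notin\mathbb B_1)+Cns^2. \tag{6.10}
$$

Let $\mathcal E_j(\theta)$ be the sum of all terms in braces other than the $j$th loss, minus its infimum. It does not depend on $\xi_j$. Put $\mathcal A_t=\{\theta\in\mathbb B:\mathcal E_j(\theta)<t\}$. If $\alpha_j>0$, then
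$$
\inf_\theta\{\mathcal E_j(\theta)+\ell_\theta(W_j)\}=\int_0^{\alpha_j}I\{\xi_j>\mu_j(\theta)\text{ for all }\theta\in\mathcal A_t\}\,dt.
$$
Its expectation over $\xi_j$ is
$$
\int_0^1\inf\{Q_j^\circ(\theta):\theta\in\mathcal A_{|\alpha_j|t}\}\,dt.
$$
The last formula also holds for $\alpha_j<0$, by taking complements. Terms with $\alpha_j=0$ contribute nothing. Applying the formula before and after the translation gives
$$
E^\circ(G_j-G_{j-1})\ge E^\circ\inf_{\theta\in\mathcal A_1}\{Q_j^\circ(\theta+su)-Q_j^\circ(\theta)\}. \tag{6.11}
$$

Cover $\mathbb B$ by $O(|s|^{-q})$ balls of radius $|s|$. Under $E^\circ$, each loss is nonconstant on a given doubled ball with probability $O(|s|)$, independently of the others. So, outside an event of probability $O(|s|)$, at most $q$ losses change between $\theta$ and $\theta+su$, simultaneously for all $\theta\in\mathbb B$. Here $n$ and the conditioning variables are fixed.

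Outside that event, the sum defining $\mathcal E_j$ differs from $M_n^\Pi$ by at most $q+1$. Hence $\mathcal A_1\subset\mathcal N$ for every $j$. Since $\vartheta\in\mathcal N$, the right side of (6.11) is at least
$$
s\,u^TE^\circ\dot Q_j^\circ(\vartheta)-|s|\,\mathcal K_jE^\circ\Delta-O(s^2).
$$
Sum over $j$, compare with (6.10), and take $s=\pm\sqrt\epsilon$. With $\bar{\mathcal K}=n^{-1}\sum_j\mathcal K_j$, we find
$$
\Big|E^\circ\frac1n\sum_ju^T\dot Q_j^\circ(\vartheta)\Big|\le\bar{\mathcal K}\,E^\circ\Delta+CE^\circ I(\vartheta\notin\mathbb B_1)+o_\epsilon(1).
$$

Since $\Delta$ is bounded and $\operatorname{Var}\bar{\mathcal K}=O(1/n)$, we have $E(\bar{\mathcal K}\Delta)\le CE\Delta+C/n$. Now repeat Step 3 of the preceding proof, with $E^\circ$ in place of $E^*$, with $n^{-1}\sum_j\dot Q_j^\circ$ in place of $\Psi_n$, and with $\kappa=1$. Then apply $E^*$. This gives (6.6) with the bound $Cn^{-2/3}\log n$. Step 4 is unchanged. $\Box$

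*Proof of Theorem 4.* The replicates are conditionally independent, so
$$
E|\bar\theta_{n,B}-\bar\theta_n|^2=B^{-1}E|\tilde\theta_n-\bar\theta_n|^2\le Cr_n^2/B.
$$
The equivalence now follows from Theorem 2 or 3. The limit distributions follow from (6.7), the multivariate central limit theorem and the delta method.

For the last claim, note that $\bar\theta_n-\theta_*=O_p(n^{-1/2})=o_p(r_n)$. The assumed lower bound on the error of a replicate then gives $E|\tilde\theta_n-\bar\theta_n|^2\ge cr_n^2$. $\Box$

*Proof of Theorem 5.* Write $W_i=Z_i(\lambda)$, and let $\phi$ be the standard normal density. Then $L(\theta)=\int\rho(t)\phi(t+\theta)\,dt$. The first three derivatives of $\phi$ are linearly independent on $(-3,-2)$. We can therefore choose a smooth $\rho_0$, supported there, such that
$$
\dot L(0)=0,\qquad \ddot L(0)=1,\qquad L^{(3)}(0)=-2.
$$
Take a symmetric interval $\Theta\subset[-1,1]$ on which $\ddot L\ge1/2$ and $L^{(3)}\le-1$. Then (C1)–(C3) hold, and $\dot L(\theta)\le\theta-\theta^2/2$ on $\Theta$.

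Take $H$ constant. By lower semicontinuity, we may take $\vartheta=\vartheta_n$ to be an exact minimizer of $M_n^\Pi$. Put
$$
\mathcal R_n=F_n+\ell^\Pi_{\vartheta_n}(W_{n+1})-F_{n+1},\qquad 0\le\mathcal R_n\le C.
$$
Apply Step 1 of the proof of Theorem 2 unconditionally, to a common shift of the $W_i$. By symmetry and Lemma 2,
$$
E(W_{n+1}F_{n+1})=3H\,E\dot\Pi(\vartheta_{n+1})=O(1/n).
$$
Since $E\{W\rho(W-\theta)\}=-\dot L(\theta)$, it follows that
$$
E\dot L(\vartheta_n)=E(-W_{n+1}\mathcal R_n)+O(1/n).
$$

If $W_{n+1}>-1$, then $\rho(W_{n+1}-\theta)=0$ throughout $\Theta$. In that case $\mathcal R_n=0$ whenever $\vartheta_n\in\mathbb B_1$. Thus $E(-W_{n+1}\mathcal R_n)\ge E\mathcal R_n-C/n$, and we obtain
$$
E\tilde\theta_n\ge\tfrac12E\tilde\theta_n^2+E\mathcal R_n-C/n. \tag{6.12}
$$
Now $E\bar\theta_n=E\tilde\theta_n$, and $E\hat\theta_n=O(1/n)$ by (6.7). This proves (4.1).

*(a)* Take $\rho_1(t)=\chi(t)\sum_{k\ge0}2^{-k\gamma}\cos(2^kt)$, where $\chi\ge0$ is a nonzero smooth function supported in $(-3,-2)$. Then $\rho$ is Hölder continuous of order $\gamma$, so (C4) holds.

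For large $k$, the Fourier transform of $\rho$ at $2^k$ has modulus of order $2^{-k\gamma}$. Choosing $k$ with $2^k\delta\in[1,2)$ shows that
$$
\|\rho(\cdot-\delta)-\rho\|_{L^2}\asymp\delta^\gamma.
$$
For $\rho_1=-I_{[-3,-2]}$, this relation holds directly with $\gamma=1/2$, and Lemma 4 gives (C4).

The variable $\{M_n(r_n)-M_n(0)\}/n$ has mean $O(r_n^2)$ and standard deviation of order $r_n^2$. After standardization it is asymptotically normal, because its summands are bounded and $nr_n^{2\gamma}\to\infty$. It is therefore less than $-r_n^2$ with probability at least some $c>0$.

For $|\theta|\le\eta r_n$, on the other hand, $\{M_n(\theta)-M_n(0)\}/n\ge-S_\ell(\eta r_n)$. By Lemma 3,
$$
P\{S_\ell(\eta r_n)\ge r_n^2\}\le C\eta^\gamma.
$$
For small $\eta$ we conclude that $P(|\tilde\theta_n|>\eta r_n)\ge c/2$. Combining this with (4.1) and Theorem 2 proves (a).

*(b)* On the Banach space of continuous functions supported in $[-3,-2]$, define the continuous, nonnegative, sublinear functionals
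$$
\mathcal S_n(h)=E\sup_{|\theta|\le1/n}(P-\mathbb P_n)h(\cdot-\theta).
$$
Let $O$ be an open dense subset of $(-3,-2)$ with small Lebesgue measure $|O|$. For any finite sample, some arbitrarily small shift puts every sample point lying in $(-3,-2)$ into $O$. Approximating $-I_O$ monotonically by continuous functions shows that
$$
\sup_{\|h\|_\infty\le1}\mathcal S_n(h)\ge P(-3<W<-2)-|O|>0
$$
for every $n$.

Apply the uniform boundedness principle to the functionals $(\log n)\mathcal S_n$. It gives a continuous $\rho_1$ with $\mathcal S_n(\rho_1)\ge1/\log n$ for infinitely many $n$. Adding $\rho_0$ changes $\mathcal S_n$ by $O(1/n)$. Along this subsequence,
$$
\sum_{j<n}E\mathcal R_j\ge nL(0)-EF_n-C\ge\frac n{\log n}-C.
$$
By (6.12) and (6.7),
$$
\sum_{j<n}E(\bar\theta_j-\hat\theta_j)\ge\frac n{\log n}-C\log n.
$$
Since $\sum_{2\le j<n}(\log j)^{-2}=o(n/\log n)$, claim (b) follows. $\Box$

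*Proof of Theorem 6.* In Setting II we have $E^*=E$, $\tilde\theta_n=T_n$ and $\dot L_n(\theta_*)=\dot L(\theta_*)=0$. The bias bounds are therefore (6.6) and its counterpart in the proof of Theorem 3.

The mean squared error bound follows from independence and Lemma 3. The bounded moment of order $5/2$ in that lemma gives both convergence of the variances and Lyapunov's condition. Finally, the standardized bias is $O(\sqrt m\,n^{-1/3})$, which tends to zero when $m=o(n^{2/3})$. $\Box$
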